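\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ba}{\boldsymbol{\alpha}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\be}{\mathbf{e}}
\DeclareMathOperator{\Cov}{Cov}

\title{Identifiability of partial-mastery cognitive diagnostic models\\
from standardized moments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Partial-mastery cognitive diagnostic models (PM-CDMs) explain binary responses
through continuous mastery scores. The main theorem of Wu, Martinkov\'a and
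Erosheva states that the parameterization of such a model is generically
finite-to-one if a single attribute is measured by four items, or if each of
several attributes is measured by three pure items. Their argument uses a latent
class representation and a computer calculation of the rank of a $31\times21$
Jacobian matrix.

We give a short proof that can be checked by hand. Pure items reveal standardized
moments of the mastery scores. For one attribute, Rolle's theorem shows that
skewness and kurtosis determine the latent distribution, so the model is globally
identifiable. For several attributes, five moments per pair suffice, and their
Jacobian is block triangular at a point where the two scores coincide. The proof
also covers the relaxed condition of the same authors. It does not use their rank
calculation, which we show cannot hold as stated.
\end{abstract}

\section{Introduction}

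Cognitive diagnostic models (CDMs) relate test responses to a list of skills,
each of which a subject either has or lacks \citep{junker,delatorre}. The
partial-mastery CDMs of \citet{shang} assign each skill a score between $0$ and
$1$ instead. Before interpreting the parameters of either kind of model, one
needs to know how far the response distribution determines them.

For discrete latent variables, this question has been treated by tensor
decomposition \citep{allman} and through the structure of the $Q$-matrix
\citep{xu}. For continuous latent variables, assumptions on the latent
distribution matter: \citet{cui} show that a broad class of item response models
is not identifiable when that distribution is unrestricted. The closest work to
ours is that of \citet{wu}, who formulated the identifiability conditions for
PM-CDMs studied here. They rewrite the model as a restricted latent class model,
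compute the Jacobian rank of a five-item submodel by computer algebra, recover
the Gaussian parameters from the class probabilities, and treat the other items
by $T$-matrix transformations. We know of no other argument for their theorem.

This paper proves the theorem directly from moments. It needs no latent class
representation, $T$-matrices, algebraic geometry or computer algebra, and it
treats all item types at once. For one attribute it gives global identifiability.
For several attributes it gives an exceptional set that does not depend on the
item parameters. It also repairs the earlier argument, whose submodel has
Jacobian rank at most $17$ rather than the reported $21$.

Several ideas are borrowed. From \citet{wu} we keep the reduction to pairs of
attributes, the use of normal orthant probabilities and analyticity to pass from
one point to almost all points, and the Gram matrix idea behind Step~3. Centering
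the responses corresponds to the shift of item parameters in \citet{xu}. The
formula for the loadings is the classical one from factor analysis
\citep{anderson}, and comparing moments by counting sign changes is a standard
method \citep{karlin}. The main new step is to evaluate the Jacobian at perfect
correlation, where the problem for two attributes reduces to that for one.

Section~2 states the model and Section~3 gives preliminaries. Section~4 contains
the theorems and their proofs. Section~5 treats constrained models and an
exceptional case, and Section~6 discusses what remains open.

\section{Model Formulation}

A test has $J$ binary items and $K$ attributes. A known matrix
$Q\in\{0,1\}^{J\times K}$ records which attributes each item requires. Item $j$
is \emph{pure} for attribute $k$ if row $j$ of $Q$ is the unit vector $\be_k$.
When $K=1$, every item is understood to require the attribute.

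Let $\mathbf z\sim N(\bmu,\Sigma)$ with $\Sigma$ positive definite. The mastery
scores are $d_k=\Phi(z_k)$, where $\Phi$ is the standard normal distribution
function. Given $\bd$, the responses $y_1,\dots,y_J$ are independent Bernoulli
variables with means
\begin{equation}\label{irf}
\theta_{j,\bd}=\sum_{\ba\in\{0,1\}^K}\theta_{j,\ba}
\prod_{k=1}^K d_k^{\alpha_k}(1-d_k)^{1-\alpha_k}.
\end{equation}
This polynomial has degree at most one in each $d_k$, and its value at the vertex
$\ba$ is $\theta_{j,\ba}$.

The item parameters $\Theta=(\theta_{j,\ba})$ are \emph{admissible} if they lie
in $[0,1]$, depend on $\ba$ only through the attributes required by item $j$, and
satisfy $\theta_{j,\be_k}>\theta_{j,\mathbf 0}$ whenever $j$ is pure for $k$.
These conditions are among the standing assumptions of \citet{wu}. Further
restrictions, such as monotonicity in $\ba$, may be imposed but are not needed.

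\section{Preliminaries}

\subsection{Notions of Identifiability}

We use the same notions as \citet{wu}.

\begin{definition}
The \emph{fiber} of $(\Theta,\bmu,\Sigma)$ is the set of admissible parameters
that give the same distribution of $\mathbf y$. The model is \emph{globally
identifiable} if every fiber is a single point, and \emph{locally identifiable}
if almost every parameter has a finite fiber.
\end{definition}

We call a quantity \emph{determined} if it is constant on the fiber under
consideration. We will use the fact that a real analytic function on a connected
open subset of $\RR^n$ either vanishes identically or has a Lebesgue null zero
set \citep{mityagin}. It has the following standard consequence.

\begin{proposition}\label{discrete}
Let $W\subseteq\RR^n$ be open and connected, and let $G:W\to\RR^n$ be real
analytic with $\det DG\not\equiv0$. Then $G^{-1}(G(w))$ is discrete for almost
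every $w\in W$.
\end{proposition}

\begin{proof}
The set $C=\{\det DG=0\}$ is null, and so is its smooth image $G(C)$. Countably
many open sets on which $G$ is a diffeomorphism cover $W\setminus C$, so
$G^{-1}(G(C))$ is null too. For $w$ outside this set, the inverse function
theorem applies at every point of $G^{-1}(G(w))$.
\end{proof}

\subsection{An Obstacle to the Latent Class Approach}

This subsection explains why we work with standardized scores. It is not used in
the proofs.

Example~1 of \citet{wu} has three pure items for one attribute and two for
another. It treats the twelve class probabilities
$\EE[d_1^a(1-d_1)^{3-a}d_2^b(1-d_2)^{2-b}]$ as free, apart from normalization.
With the ten item parameters this makes $21$ unknowns, and the Jacobian is
reported to have rank $21$.

Choosing these probabilities amounts to choosing a linear functional
$\mathcal L$, with $\mathcal L(1)=1$, on the polynomials of degree at most three
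in $d_1$ and two in $d_2$. All items in a set $S$ are answered correctly with
probability $\mathcal L(\prod_{j\in S}\theta_{j,\bd})$. Take
$A(\bd)=(a_1+b_1d_1,\,a_2+b_2d_2)$ near the identity. Replace $\theta_{j,\bd}$ by
$\theta_{j,A(\bd)}$ and $\mathcal L$ by $f\mapsto\mathcal L(f\circ A^{-1})$. No
response probability changes, while the item parameters move in four independent
directions. The rank is therefore at most $17$. Thus the location and scale of
the scores cannot be recovered without using the form of their distribution.

\section{Main Identifiability Results}

\subsection{Main Theorem}

The following statement contains Theorem~1 of \citet{wu}.

\begin{theorem}\label{main}
A PM-CDM is locally identifiable in each of the following cases.
\begin{enumerate}
\item[(i)] $K=1$ and $J\ge4$. Here the model is globally identifiable.
\item[(ii)] $K\ge2$ and every attribute has at least three pure items. Here, for
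all $(\bmu,\Sigma)$ outside a null set, the fiber of $(\Theta,\bmu,\Sigma)$ is
finite for every admissible $\Theta$.
\end{enumerate}
\end{theorem}

Step~1 obtains standardized moments of the scores from the responses. Step~2
shows that there is then one possible value of $(\bmu,\Sigma)$ in case (i), and
generically finitely many in case (ii). Step~3 shows that each value allows at
most one $\Theta$.

Let $\sigma_k$ and $\rho_{kl}$ be the standard deviations and correlations of
$\mathbf z$. Put $\eta_k=(\mu_k,\sigma_k)\in H:=\RR\times(0,\infty)$ and
$\xi_k=(z_k-\mu_k)/\sigma_k$. Let $s_k>0$ be the standard deviation of $d_k$, and
write the standardized score as
\[
u_k=\frac{d_k-\EE d_k}{s_k}=g_{\eta_k}(\xi_k).
\]
Thus, for $\eta=(\mu,\sigma)$, the function $g_\eta(t)$ is an increasing affine
function of $\Phi(\mu+\sigma t)$. With $\xi\sim N(0,1)$, set
$M_n(\eta)=\EE[g_\eta(\xi)^n]$. Then $M_1\equiv0$ and $M_2\equiv1$, while $M_3$
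and $M_4$ are the skewness and kurtosis of the score.

\subsection{Step 1: From Responses to Standardized Moments}

If item $j$ is pure for $k$, then \eqref{irf} reads
\begin{equation}\label{pure}
\theta_{j,\bd}=\EE y_j+\lambda_ju_k,\qquad
\lambda_j=(\theta_{j,\be_k})s_k-(\theta_{j,\mathbf 0})s_k\in(0,s_k].
\end{equation}
Write $c_{ij}=\Cov(y_i,y_j)$. For distinct pure items $i,j,l$ of one attribute,
conditional independence gives $c_{ij}=\lambda_i\lambda_j$, and likewise for the
other two pairs. Hence
\begin{equation}\label{triad}
\lambda_i^2=c_{ij}c_{il}/c_{jl}.
\end{equation}
So the loading $\lambda_j$ of every pure item is determined, and
$x_j=(y_j-\EE y_j)/\lambda_j$ is the same function of $y_j$ throughout the fiber.
Let $k(j)$ be the attribute of the pure item $j$. Since
$\EE[x_j\mid\bd]=u_{k(j)}$, the moment
\begin{equation}\label{moments}
\EE\prod_{j\in S}u_{k(j)}=\EE\prod_{j\in S}x_j
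\end{equation}
is determined for every set $S$ of pure items.

\subsection{Step 2: From Moments to $(\bmu,\Sigma)$}

\subsubsection{One Attribute}

In case (i), \eqref{moments} determines $M_3(\eta_1)$ and $M_4(\eta_1)$. The next
lemma then determines $\eta_1$.

\begin{lemma}\label{shape}
The map $(M_3,M_4):H\to\RR^2$ is injective.
\end{lemma}

\begin{proof}
Let $g=g_\eta$ and $h=g_{\bar\eta}$ with $\eta\ne\bar\eta$. The function
\[
\log\frac{g'(t)}{h'(t)}
=\text{const}-\tfrac12(\mu+\sigma t)^2+\tfrac12(\bar\mu+\bar\sigma t)^2
\]
is a nonconstant polynomial of degree at most two. So $g'-h'$ has at most two
zeros, and by Rolle's theorem $g-h$ has at most three. Let $t_1,\dots,t_n$, with
$n\le3$, be the points where $g-h$ changes sign. Put $r_i=g(t_i)=h(t_i)$, and
choose a polynomial $p$ with $p'(r)=\prod_i(r-r_i)$.

Since $g$ and $h$ are strictly increasing, both $g(t)-r_i$ and $h(t)-r_i$ have
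the sign of $t-t_i$. Therefore
\[
p(g(t))-p(h(t))=\int_{h(t)}^{g(t)}p'(r)\,dr
\]
has the sign of $(g(t)-h(t))\prod_i(t-t_i)$. Apart from at most three points,
this sign is constant and nonzero. Hence $\EE p(g(\xi))\ne\EE p(h(\xi))$. As
$\deg p\le4$ and the first two moments agree, the third or fourth moments differ.
\end{proof}

\subsubsection{Two Attributes}

Consider a pair of attributes, labeled $1$ and $2$, with parameters
$w=(\eta_1,\eta_2,\rho)$, where $\rho=\rho_{12}$. Put $m_{ab}=\EE[u_1^au_2^b]$
and
\[
G(w)=(m_{11},m_{21},m_{12},m_{31},m_{22}),\qquad
\Delta(w)=m_{11}(m_{22}-1)-m_{12}m_{21}.
\]
By \eqref{moments}, $G(w)$ is determined, and hence so is $\Delta(w)$. The
Jacobian of $G$ will show that the possible values of $w$ are isolated, and
$\Delta$ will confine them to a compact set.

\begin{lemma}\label{jacobian}
The map $G$ extends real analytically to a connected open set
$W\supset H^2\times[-1,1]$. Neither $\det DG$ nor $\Delta$ vanishes identically
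on $W$.
\end{lemma}

\begin{proof}
\emph{Extension.} Here $\bmu$ and $\Sigma$ refer to the pair. Let $W$ consist of
the $w\in H^2\times\RR$ for which $\Sigma+\frac13I$ is positive definite. It is
open, and it is connected because for each $(\eta_1,\eta_2)$ the allowed $\rho$
form an interval containing $[-1,1]$. For $a,b\le3$, let $L$ have $a$ rows
$(1,0)$ and $b$ rows $(0,1)$, and let $\boldsymbol\epsilon\sim N(0,I_{a+b})$ be
independent of $\mathbf z$. For $|\rho|\le1$, conditioning on $\mathbf z$ gives
\[
\EE[d_1^ad_2^b]=P(L\mathbf z+\boldsymbol\epsilon\ge\mathbf 0),\qquad
L\mathbf z+\boldsymbol\epsilon\sim N(L\bmu,\,I+L\Sigma L^T).
\]
Since $\|L\|^2\le3$, this covariance matrix is positive definite on all of $W$. A
normal orthant probability is analytic in the mean and the positive definite
covariance, because the density extends holomorphically to nearby complex
parameters under a common Gaussian bound. Each coordinate $m_{ab}$ of $G$ is a
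polynomial in these probabilities divided by $s_1^as_2^b$, and $s_k$ is a
positive analytic function of $\eta_k$ alone. This gives the extension.

\emph{Derivative in $\rho$.} The standard bivariate normal density satisfies
$\partial_\rho\varphi_\rho=\partial_1\partial_2\varphi_\rho$ \citep{plackett}.
Two integrations by parts give
\begin{equation}\label{rho}
\partial_\rho m_{11}=\EE[g_{\eta_1}'(\xi_1)\,g_{\eta_2}'(\xi_2)]>0.
\end{equation}
The identity extends to $\rho=1$ by continuity, and the expectation is positive
there too.

\emph{Evaluation at one point.} The smooth map $(M_3,M_4)$ has an invertible
differential at some $\eta\in H$. Otherwise the constant rank theorem, applied
where the rank is largest, would contradict Lemma~\ref{shape}. Take
$w_0=(\eta,\eta,1)$. When $\rho=1$ we have
$m_{ab}=\EE[g_{\eta_1}(\xi)^ag_{\eta_2}(\xi)^b]$. We may differentiate under the
expectation, since $g_\eta(t)=O(1)$ and $\nabla_\eta g_\eta(t)=O(1+|t|)$ locally
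uniformly in $\eta$. At $w_0$ this gives
\[
\nabla_{\eta_1}m_{ab}=\frac{a}{a+b}\nabla M_{a+b}(\eta),\qquad
\nabla_{\eta_2}m_{ab}=\frac{b}{a+b}\nabla M_{a+b}(\eta).
\]
Recall that $M_2$ is constant. In the local coordinates
$\rho,M_3(\eta_1),M_3(\eta_2),M_4(\eta_1),M_4(\eta_2)$, the Jacobian of $G$ at
$w_0$ is therefore
\[
\begin{pmatrix}
\partial_\rho m_{11}&0&0&0&0\\
\ast&2/3&1/3&0&0\\
\ast&1/3&2/3&0&0\\
\ast&0&0&3/4&1/4\\
\ast&0&0&1/2&1/2
\end{pmatrix},
\]
with determinant $\partial_\rho m_{11}/12>0$. Finally, $u=g_\eta(\xi)$ has a
continuous distribution, so Pearson's inequality is strict:
$\Delta(w_0)=M_4-1-M_3^2=\EE[(u^2-M_3u-1)^2]>0$.
\end{proof}

Call $w$ \emph{regular} if $\Delta(w)\ne0$ and $G^{-1}(G(w))\subset W$ is
discrete. By Lemma~\ref{jacobian}, Proposition~\ref{discrete} and the analyticity
of $\Delta$, almost every $w$ is regular.

\begin{lemma}\label{finite}
If $w^*$ is regular and $\lambda>0$, then only finitely many
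$w\in H^2\times(-1,1)$ satisfy $G(w)=G(w^*)$ and $s_1,s_2\ge\lambda$.
\end{lemma}

\begin{proof}
Take such a $w$ and put $v_k=d_k(1-d_k)$. The cross-covariance matrix of
$(u_1,u_1^2)$ and $(u_2,u_2^2)$ has determinant $\Delta(w)=\Delta(w^*)$. The pair
$(d_k,v_k)$ is the image of $(u_k,u_k^2)$ under a triangular affine map of
determinant $-s_k^3$. Hence
\[
s_1^3s_2^3\,\Delta(w^*)=\Cov(d_1,d_2)\Cov(v_1,v_2)-\Cov(d_1,v_2)\Cov(v_1,d_2).
\]
All four variables lie in $[0,1]$. So each covariance is at most $1$ in absolute
value, and at most $\EE v_k$ if it involves $v_k$. It follows that
\[
\EE v_k\ge\tfrac12\lambda^6|\Delta(w^*)|>0,\qquad k=1,2.
\]
If $|\eta_k|\to\infty$, then $|\mu_k+\sigma_k\xi_k|\to\infty$ in probability and
$\EE v_k\to0$. Thus $\eta_1$ and $\eta_2$ are bounded. Also
$\sigma_k\ge s_k\ge\lambda$, because $\Phi$ is $1$-Lipschitz. All the points $w$
therefore lie in one compact subset of $H^2\times[-1,1]\subset W$. The level set
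$G^{-1}(G(w^*))$ is discrete and closed in $W$, so it has finitely many points in
that subset.
\end{proof}

In case (ii), Fubini's theorem in the coordinates $(\mu_k,\sigma_k,\rho_{kl})$
shows that, for $(\bmu,\Sigma)$ outside a null set, $(\eta_k,\eta_l,\rho_{kl})$
is regular for all $k<l$. Fix such a value and any admissible $\Theta$. Let
$\lambda$ be the smallest loading of a pure item. By Step~1 and \eqref{pure},
$s_k\ge\lambda$ for all $k$ throughout the fiber. Applying Lemma~\ref{finite} to
each pair shows that $(\bmu,\Sigma)$ takes finitely many values on the fiber.

\subsection{Step 3: Identification of the Item Parameters}

Suppose that $(\Theta,\bmu,\Sigma)$ and $(\bar\Theta,\bmu,\Sigma)$ lie in the
same fiber. Number the items so that item $k$ is pure for attribute $k$, for
$k\le K$. By Step~1 and \eqref{pure}, these items have the same response
functions at both points. For $j>K$, put
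$f(\bd)=\theta_{j,\bd}-\bar\theta_{j,\bd}$. For every $S\subseteq\{1,\dots,K\}$,
the quantity
\[
\EE\Big[\theta_{j,\bd}\prod_{k\in S}u_k\Big]=\EE\Big[y_j\prod_{k\in S}x_k\Big]
\]
is determined, so $f$ is orthogonal to every product $\prod_{k\in S}u_k$. By
\eqref{irf}, $f$ is also a linear combination of these products. Hence
$\EE[f(\bd)^2]=0$. Since $\bd$ has a positive density on $(0,1)^K$, the
polynomial $f$ is zero. Evaluating the response functions at the vertices gives
$\Theta=\bar\Theta$. Together with Step~2, this proves Theorem~\ref{main}.\qed

\subsection{Fewer Pure Items}

The map $G$ uses only two items for its second attribute. This also yields
Theorem~2 of \citet{wu}.

\begin{theorem}\label{relaxed}
The conclusion of Theorem~\ref{main}(ii) holds if $K\ge2$, every attribute has at
least two pure items, and some attribute has at least three.
\end{theorem}

\begin{proof}
Let attribute $1$ have three pure items. Discarding a null set, assume that
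$(\eta_1,\eta_k,\rho_{1k})$ is regular and $\rho_{1k}\ne0$ for all $k\ge2$. By
\eqref{rho}, $\EE[u_ku_{k'}]$ is strictly increasing in $\rho_{kk'}$, so it
vanishes only at $\rho_{kk'}=0$. Let $i,j$ be distinct pure items for $k\ge2$,
and let $l$ be pure for attribute $1$. Then the determined covariance
$c_{jl}=\lambda_j\lambda_l\EE[u_1u_k]$ is nonzero, and
$c_{il}/c_{jl}=\lambda_i/\lambda_j$ throughout the fiber. So \eqref{triad} still
holds, and with it the rest of Step~1.

Lemma~\ref{finite} now leaves finitely many values of $(\eta_1,\dots,\eta_K)$.
For each of them, the determined moments $\EE[u_ku_{k'}]$ fix all the
correlations by strict monotonicity. Step~3 applies unchanged.
\end{proof}

\section{Applications}

\subsection{Constrained Models}

The PM-DINA model and the additive PM-CDM considered by \citet{wu} restrict the
coefficients in \eqref{irf}, so their item parameters can form a null subset of
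those of the PM-GDINA model. Our exceptional set involves only $(\bmu,\Sigma)$,
and restricting $\Theta$ can only shrink a fiber. Theorems~\ref{main}
and~\ref{relaxed} therefore hold for all three models, under the standing
assumption that pure items have positive slopes.

\subsection{A Parameter with an Infinite Fiber}

The exceptional set in Theorem~\ref{main}(ii) cannot be dropped. Let the test
consist of exactly three pure items per attribute, and take $\bmu=\mathbf 0$ and
$\Sigma=\sigma^2I$. The $u_k$ are independent, and for every $\sigma$ their first
three moments are $0,1,0$. The common standard deviation $s$ of the scores tends
to $1/2$ as $\sigma\to\infty$. For large $\sigma$, give every item the two
admissible response probabilities $\frac12\pm\frac1{8s}$. Then $\EE y_j=1/2$ and
$\lambda_j=1/4$. By \eqref{moments}, no product moment of the responses depends
on $\sigma$, so all these parameters lie in one fiber.

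\section{Discussion}

The pure items of a PM-CDM follow a linear factor model, and so they reveal the
shape of the score distribution but not, directly, its location or scale.
Lemma~\ref{shape} shows that under the Gaussian assumption the shape fixes both.
With fewer than four pure items for an attribute, mixed moments with another
attribute take the place of its kurtosis.

For $K\ge2$ we have proved that generic fibers are finite. We have not shown that
they are single points, nor described the exceptional set explicitly. In view of
Section~5.2, it is natural to ask whether nonzero correlations between the
attributes are enough for uniqueness.

\begin{thebibliography}{99}

\bibitem[Allman et~al.(2009)]{allman}
Allman, E.~S., Matias, C., and Rhodes, J.~A. (2009).
Identifiability of parameters in latent structure models with many observed
variables. \emph{Annals of Statistics}, 37, 3099--3132.

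\bibitem[Anderson and Rubin(1956)]{anderson}
Anderson, T.~W. and Rubin, H. (1956).
Statistical inference in factor analysis.
\emph{Proceedings of the Third Berkeley Symposium on Mathematical Statistics and
Probability}, 5, 111--150.

\bibitem[Cui and Xu(2026)]{cui}
Cui, C. and Xu, G. (2026).
Identifiability of latent variable models with flexible latent distributions.
arXiv:2611.23052.

\bibitem[de~la Torre(2011)]{delatorre}
de~la Torre, J. (2011).
The generalized DINA model framework. \emph{Psychometrika}, 76, 179--199.

\bibitem[Junker and Sijtsma(2001)]{junker}
Junker, B.~W. and Sijtsma, K. (2001).
Cognitive assessment models with few assumptions, and connections with
nonparametric item response theory.
\emph{Applied Psychological Measurement}, 25, 258--272.

\bibitem[Karlin and Novikoff(1963)]{karlin}
Karlin, S. and Novikoff, A. (1963).
Generalized convex inequalities.
\emph{Pacific Journal of Mathematics}, 13, 1251--1279.

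\bibitem[Mityagin(2020)]{mityagin}
Mityagin, B.~S. (2020).
The zero set of a real analytic function.
\emph{Mathematical Notes}, 107, 529--530.

\bibitem[Plackett(1954)]{plackett}
Plackett, R.~L. (1954).
A reduction formula for normal multivariate integrals.
\emph{Biometrika}, 41, 351--360.

\bibitem[Shang et~al.(2021)]{shang}
Shang, Z., Erosheva, E.~A., and Xu, G. (2021).
Partial-mastery cognitive diagnosis models.
\emph{Annals of Applied Statistics}, 15, 1529--1555.

\bibitem[Wu et~al.(2026)]{wu}
Wu, J., Martinkov\'a, P., and Erosheva, E. (2026).
Identifiability of partial-mastery cognitive diagnostic models.
arXiv:2607.16593, manuscript dated July 4, 2026.

\bibitem[Xu(2017)]{xu}
Xu, G. (2017).
Identifiability of restricted latent class models with binary responses.
\emph{Annals of Statistics}, 45, 675--707.

\end{thebibliography}
\end{document}
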